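# A Short Proof of Strong Convergence for the Modified Regularized Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of S. Wang's criterion for strong convergence of a regularized proximal point algorithm in a Hilbert space. The setting is a maximal monotone operator that has a zero, together with a Lipschitzian, strongly monotone regularizing operator. The regularization parameters lie in $(0,1)$ and have divergent sum, the resolvent parameters are bounded away from zero, and the errors are summable in norm. The proof examines a single explicit subsequence. It needs no preliminary bound on the whole sequence, no division into cases, and no lemma on recursive inequalities. It also shows that two of Wang's hypotheses can be omitted.

## 1. Introduction

Let $H$ be a real Hilbert space and $T:H\to 2^H$ a maximal monotone operator whose zero set $S=T^{-1}(0)$ is nonempty. Given $u\in H$ and a $k$-Lipschitzian, $\eta$-strongly monotone operator $F:H\to H$, we wish to approximate the point $x^*\in S$ determined by the variational inequality

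$$\langle Fx^*-u,\,x^*-p\rangle\le 0,\quad \forall p\in S. \tag{1.1}$$

For $F=I$, this point is the projection $P_Su$.

Rockafellar's proximal point algorithm [1] approaches $S$ by iterating the resolvents $J_c^T=(I+cT)^{-1}$, but its convergence may be only weak [2]. Building on Lehdili and Moudafi [3], Xu [4] studied the regularized scheme

$$x_{n+1}=J_{c_n}^T\big((1-t_n)x_n+t_nu+e_n\big),\quad n\ge0, \tag{1.2}$$

where $t_n\in(0,1)$, $c_n>0$, and $e_n$ is an error term. He obtained strong convergence to $P_Su$. His assumptions were relaxed by Song and Yang [5] and then by F. Wang [6], who required the following conditions (we keep the labels of [7]):

(C1) $t_n\to0$,

(C3′) $\liminf_{n\to\infty}c_n>0$,

(C4′) $c_n/c_{n+1}\to1$,

(C5) $\sum_{n=0}^\infty t_n=\infty$ and $\sum_{n=0}^\infty\|e_n\|<\infty$.

S. Wang [7] extended (1.2) to the following scheme, which is related to Yamada's hybrid steepest descent method [8]:

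$$z_n=(I-t_nF)x_n+t_nu+e_n,\qquad x_{n+1}=J_{c_n}^Tz_n,\quad n\ge0. \tag{1.3}$$

In that paper, (C1) is replaced by

(C1′) $t_n\le\eta/k^2-\epsilon$ for some $\epsilon>0$ and all large $n$.

The main result [7, Theorem 3.4] states that, under (C1′), (C3′), (C4′), and (C5),

$$z_n\to x^*\iff t_n(u-Fx_n)\to0. \tag{1.4}$$

Its proof uses an implicit net, the resolvent identity, Suzuki's lemma [9], and Xu's lemma on recursive inequalities [10].

A shorter route is known for schemes of this kind when (C1) holds. In that setting, with $F=I$, condition (C4′) is unnecessary; see F. Wang and Cui [11], Tian and Song [12], and Aoyama and Toyoda [13, Theorem 4.5]. Aoyama and Kimura [14] showed how to pass from $F=I$ to a general $F$. The simplest arguments known to us first bound the iterates and derive a recursive inequality for $\|x_n-x^*\|^2$. They then apply Xu's lemma if this quantity is eventually monotone, and Maingé's lemma [15] if it is not. Saejung and Yotkaew [16] and He and Yang [17] placed these two cases inside general lemmas on real sequences. A recent lemma in a similar spirit is [18, Lemma 3.1]. Two questions arise.

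*Question 1.* Can (1.4) be proved directly, without the preliminary bound, the recursive inequality, or the two cases?

*Question 2.* Does (1.4) remain true without (C1′) and (C4′)?

We answer both affirmatively, assuming (C3′) and (C5). The idea is to look only at the steps in which the distance to $x^*$ fails to drop by a prescribed margin. The margins are not summable, so there are infinitely many such steps. The margins are also $o(t_n)$, and this forces convergence along those steps. In every other step the distance decreases, up to a summable error.

## 2. Preliminaries

We use $\to$ for norm convergence, and by a weak cluster point we mean the weak limit of a subsequence. Throughout, $T$, $S$, $F$, and $u$ are as in Section 1, with $0<\eta\le k$. We put $Gx=Fx-u$, so that

$$\|Gx-Gy\|\le k\|x-y\|,\qquad \langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2,\quad\forall x,y\in H. \tag{2.1}$$

By Minty's theorem [19], the resolvent $J_c^T$ is a nonexpansive mapping defined on all of $H$ for each $c>0$. Thus (1.3) is well defined. By the definition of the resolvent,

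$$y=J_c^Tz\iff \frac{z-y}{c}\in Ty. \tag{2.2}$$

The following three facts are standard. We include their proofs.

**Lemma 2.1.** *The set $S$ is closed and convex. Moreover:*

(i) *if $w_n\in Ty_n$ and $w_n\to0$, then every weak cluster point of $\{y_n\}$ lies in $S$;*

(ii) *if $p\in S$ and $y=J_c^Tz$, then $\|y-p\|^2+\|z-y\|^2\le\|z-p\|^2$.*

*Proof.* By maximal monotonicity, $p\in S$ if and only if $\langle v,x-p\rangle\ge0$ whenever $v\in Tx$. These conditions define a closed convex set. Passing to the limit along a subsequence in $\langle v-w_n,x-y_n\rangle\ge0$ gives (i). For (ii), expand $\|(z-y)+(y-p)\|^2$ and note that $\langle z-y,y-p\rangle\ge0$ by (2.2) and monotonicity. □

**Lemma 2.2.** *The variational inequality* (1.1) *has exactly one solution $x^*\in S$.*

*Proof.* For $0<t\le\eta/k^2$, the mapping $I-tG$ is a contraction, because (2.1) gives

$$\|(I-tG)x-(I-tG)y\|^2\le(1-2t\eta+t^2k^2)\|x-y\|^2. \tag{2.3}$$

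The solutions of (1.1) are exactly the fixed points of $P_S(I-tG)$, so Banach's principle applies. □

**Lemma 2.3.** *Suppose that $\langle Gy_n,y_n-x^*\rangle\le\rho_n\|y_n-x^*\|$, where $0\le\rho_n\to0$. Then $\{y_n\}$ is bounded. If all its weak cluster points lie in $S$, then $y_n\to x^*$.*

*Proof.* Strong monotonicity gives

$$\eta\|y_n-x^*\|^2\le\rho_n\|y_n-x^*\|+\langle Gx^*,x^*-y_n\rangle. \tag{2.4}$$

Hence $\eta\|y_n-x^*\|\le\rho_n+\|Gx^*\|$, which proves boundedness. Choose a subsequence along which the last term of (2.4) tends to its upper limit and $y_n$ converges weakly, say to $p$. If $p\in S$, this upper limit is $\langle Gx^*,x^*-p\rangle\le0$, and (2.4) yields $y_n\to x^*$. □

## 3. Main Results

We begin with the implicit scheme of [7, Theorem 3.1]. It is not used in the proof of the main theorem, but it shows the pattern that the proof will follow.

**Theorem 3.1.** *Fix $c>0$. For $t\in(0,\eta/k^2)$, let $v_t$ be the fixed point of the contraction $J_c^T(I-tG)$. Then $v_t\to x^*$ as $t\to0$.*

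*Proof.* By (2.2), $-(t/c)Gv_t\in Tv_t$. Since $0\in Tx^*$, monotonicity gives $\langle Gv_t,v_t-x^*\rangle\le0$. Let $t\to0$ along any sequence. By Lemma 2.3, $v_t$ stays bounded, so $(t/c)Gv_t\to0$. Lemma 2.1(i) and Lemma 2.3 now give $v_t\to x^*$. □

The main theorem is [7, Theorem 3.4] with the hypotheses (C1′) and (C4′) removed.

**Theorem 3.2.** *Let $T$ be a maximal monotone operator on a real Hilbert space $H$ with $S=T^{-1}(0)\ne\emptyset$. Let $F:H\to H$ be $k$-Lipschitzian and $\eta$-strongly monotone, let $u\in H$, and let $x^*$ be the solution of* (1.1). *Suppose that $\{t_n\}\subset(0,1)$, $\{c_n\}\subset(0,\infty)$, and $\{e_n\}\subset H$ satisfy* (C3′) *and* (C5). *Then, for every $x_0\in H$, the sequences defined by* (1.3) *satisfy*

$$z_n\to x^*\iff t_n(u-Fx_n)\to0.$$

*When these conditions hold, also $x_n\to x^*$.*

*Proof.* We may assume that $x^*=0$: replace $T$ and $G$ by $T(\cdot+x^*)$ and $G(\cdot+x^*)$, and subtract $x^*$ from $x_n$ and $z_n$. By (1.3) and Lemma 2.1(ii),

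$$t_nGx_n=x_n+e_n-z_n, \tag{3.1}$$

$$\|x_{n+1}\|^2+\|z_n-x_{n+1}\|^2\le\|z_n\|^2. \tag{3.2}$$

Note that $e_n\to0$ by (C5). If $z_n\to0$, then $x_n\to0$ by (3.2), and so $t_nGx_n\to0$ by (3.1).

Conversely, let $t_nGx_n\to0$. Then $r_n:=\|z_n-x_n\|\to0$ by (3.1). Put $\delta_n=(t_0+\dots+t_n)^{-1/2}$. By (C5), $\delta_n$ decreases to $0$, and

$$\sum_{j=0}^n\delta_jt_j\ge\delta_n\sum_{j=0}^nt_j=\frac1{\delta_n}\to\infty.$$

Define

$$N=\big\{n\ge0:\ \|x_n\|+\|e_n\|\le\|x_{n+1}\|+\delta_nt_n\big\}. \tag{3.3}$$

*Step 1. The set $N$ is infinite, and it suffices to prove that $z_n\to0$ along $N$.* For $n\notin N$,

$$\|x_{n+1}\|<\|x_n\|+\|e_n\|-\delta_nt_n. \tag{3.4}$$

If $N$ were finite, summing (3.4) would give $\|x_n\|\to-\infty$, which is absurd. For $n\ge\min N$, let $m$ be the largest element of $N$ with $m\le n$. Applying (3.4) at the indices $m+1,\dots,n$, and then (3.2), we obtain

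$$\|x_{n+1}\|\le\|x_{m+1}\|+\sum_{j>m}\|e_j\|\le\|z_m\|+\sum_{j>m}\|e_j\|. \tag{3.5}$$

Since $m\to\infty$ with $n$, convergence of $z_m$ to $0$ along $N$ implies $x_n\to0$. Then $z_n\to0$ as well, because $r_n\to0$.

*Step 2. The sequence $\{z_n\}_{n\in N}$ satisfies the inequality of Lemma 2.3.* Let $n\in N$. By (3.3) and (3.2), $\|x_n+e_n\|\le\|z_n\|+\delta_nt_n$. Hence (3.1) and the Cauchy–Schwarz inequality give

$$t_n\langle Gx_n,z_n\rangle\le\big(\|x_n+e_n\|-\|z_n\|\big)\|z_n\|\le\delta_nt_n\|z_n\|. \tag{3.6}$$

Dividing by $t_n$ and using $\|Gz_n-Gx_n\|\le kr_n$, we get

$$\langle Gz_n,z_n\rangle\le(\delta_n+kr_n)\|z_n\|,\quad n\in N. \tag{3.7}$$

In particular, $\{z_n\}_{n\in N}$ is bounded, by Lemma 2.3.

*Step 3. The weak cluster points of $\{z_n\}_{n\in N}$ lie in $S$.* For $n\in N$, we have $\|z_n\|\le\|x_n\|+r_n\le\|x_{n+1}\|+\delta_n+r_n$. Together with (3.2), this gives

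$$\|z_n-x_{n+1}\|^2\le\|z_n\|^2-\|x_{n+1}\|^2\le2\|z_n\|(\delta_n+r_n)\to0\quad\text{along }N. \tag{3.8}$$

By (2.2) and (C3′), the vectors $(z_n-x_{n+1})/c_n$ belong to $Tx_{n+1}$ and tend to $0$ along $N$. By Lemma 2.1(i), the weak cluster points of $\{x_{n+1}\}_{n\in N}$ lie in $S$. By (3.8), they are the same as those of $\{z_n\}_{n\in N}$.

Lemma 2.3 now shows that $z_n\to0$ along $N$, and Step 1 completes the proof. □

The choice $F=I$ recovers [7, Corollaries 3.5 and 3.6] under fewer hypotheses. The second assertion below is known; see [12].

**Corollary 3.3.** *Assume* (C3′) *and* (C5), *let $\{x_n\}$ be generated by* (1.2), *and put $z_n=(1-t_n)x_n+t_nu+e_n$. Then $z_n\to P_Su$ if and only if $t_n(u-x_n)\to0$. In particular, if* (C1) *also holds, then $x_n\to P_Su$.*

*Proof.* The equivalence is Theorem 3.2 with $F=I$. For $p\in S$, Lemma 2.1(ii) gives

$$\|x_{n+1}-p\|\le\|z_n-p\|\le\max\{\|x_n-p\|,\|u-p\|\}+\|e_n\|.$$

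Thus $\{x_n\}$ is bounded, and (C1) implies $t_n(u-x_n)\to0$. □

*Remark 3.4.* Several ingredients of the proof are borrowed. Returning to the last exceptional index, as in (3.5), is the device behind Maingé's lemma [15], and similar arguments occur in hierarchical minimization [20, 21]. Using (3.2) only along selected indices is also familiar from [13, 15–17]. An estimate of the type (3.6) appears for strongly monotone proximal sequences in [22, Proposition 59]. The choice of $\delta_n$ is the classical Abel–Dini construction. The easy implication of Theorem 3.2 is proved as in [7].

*Remark 3.5.* The simplification comes from the margin $\delta_nt_n$ in (3.3). Maingé's argument selects the indices at which the distance to $x^*$ increases. There may be only finitely many of them, and that possibility requires a second case, a recursive inequality, and Xu's lemma. The set $N$ is always infinite, so all three disappear, and its definition absorbs the errors too.

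Boundedness is then needed only along $N$, where it comes from the same inequality (3.7) that gives convergence. Consequently, $I-t_nF$ need not be a contraction, which removes (C1′). Resolvents with different parameters are never compared, which removes (C4′).

The next example shows that both outcomes in Theorem 3.2 occur outside the hypotheses of [7].

*Example 3.6.* Let $H=\mathbb R$, $Tx=x$, $Fx=6x$, $u=0$, $e_n=0$, $t_n=1/2$, and $x_0\neq0$. Here $x^*=0$ and $\eta/k^2\le1/6$, so (C1′) fails. The iteration (1.3) gives

$$z_n=-2x_n,\qquad x_{n+1}=-\frac{2x_n}{1+c_n},\qquad t_n(u-Fx_n)=-3x_n.$$

If $c_n$ alternates between $3$ and $7$, then (C4′) also fails. In this case $|x_{n+1}|\le|x_n|/2$, so both sides of (1.4) hold. If instead $c_n=1$ for all $n$, then $x_{n+1}=-x_n$, and both sides fail.
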